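# Non-Unique Liftings of Two Row Cuts Are Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey and Wolsey [17] obtained two-row analogues of the Gomory mixed integer cut by lifting integer variables into intersection cuts of maximal lattice-free polygons. For splits and two classes of triangles the minimal lifting is unique and equals the trivial fill-in function. For the remaining triangles (type 3) and for quadrilaterals the liftings were left undescribed. In this paper, we show that each of these two classes is rich enough to express all of bounded pure integer programming.

Given a bounded pure integer program, written with two auxiliary variables, we construct one polygon of either class whose extreme liftings, applied to an aggregated row and a zero row, describe the integer hull. For each odd prime $N$, a single type 3 triangle yields every nontrivial facet of Gomory's master cyclic group polyhedron of order $N$. Recognizing valid lifting coefficients is coNP-hard for both classes when the polygon is part of the input. We give instances with denominator $N$ in which one lifted two-row cut is stronger, by a factor $\exp(\Omega(\log^{1/3}N))$, than all trivially lifted cuts from up to $\exp(\Omega(\log^{1/3}N))$ aggregated rows together. Finally, in any number of rows, every continuous piecewise linear extreme function that vanishes only at the origin and has $F$ gradients there is the restriction of an extreme lifting for a simplex in $F+1$ rows.

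## 1 Introduction

Among the valid inequalities of the one-row group problem of Gomory and Johnson [19, 20], the Gomory mixed integer cut (GMIC) is the only minimal one whose continuous coefficients are as strong as possible. Our goal is to determine how much this property restricts an inequality when there is more than one row.

Dey and Wolsey [17] turned the property into a procedure:

1. Form the mixed integer group relaxation of some rows of a simplex tableau.
2. With the nonbasic integer variables set to zero, choose an extreme inequality for the continuous variables. By [1, 12, 15], it comes from a maximal lattice-free convex set.
3. Lift the integer variables, aiming at an extreme inequality for the group problem.

With one row the outcome is the GMIC. With two rows, they proved that step 3 has a unique outcome for splits and for triangles of types 1 and 2. It is the trivial fill-in function, which is the strengthening of Balas and Jeroslow [4]. For type 3 triangles, and for quadrilaterals giving extreme inequalities, they showed that this function is not minimal.

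Much of the later work concerns uniqueness in higher dimension; see Conforti et al. [14], Basu et al. [7] and Averkov and Basu [2]. Less is known about the non-unique case. Basu, Dey and Paat [9] give conditions under which fixing one coefficient determines the lifting. Basu and Sankaranarayanan [11] show that the trivial fill-in function of a triangle can be arbitrarily weaker than a minimal lifting for the same triangle. Dey and Richard [16] build two-row facets from one-row facets, but the resulting continuous coefficients need not be minimal.

On the question of strength, split cuts can be arbitrarily weak [5, 10]. When all nonbasic variables are continuous, triangle cuts approximate all two-row cuts within a constant factor [5]; see [3] for more rows. One might therefore hope that the non-unique liftings can be classified, or at least approximated by trivial fill-in functions of other sets.

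We show that a classification would contain Gomory's facet problem, and that no such approximation exists.

- For each odd prime $N$, the minimal liftings for one explicit type 3 triangle restrict to exactly the minimal functions of Gomory's master problem of order $N$. Every nontrivial facet is the restriction of an extreme lifting (Theorem 12).
- For type 3 triangles, and also for quadrilaterals, one round of lifted cuts gives the integer hull of any bounded pure integer program, after two auxiliary variables are added and the rows are aggregated (Theorem 14, Corollary 15).
- For either class, lifted two-row cuts cannot be approximated within any constant factor by trivially lifted cuts from any fixed number of aggregated rows (Theorem 19).
- With enough extra rows, the procedure produces every continuous piecewise linear extreme function that vanishes only at the origin. For one-row functions, three rows in total suffice (Theorem 21).

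The idea is as follows. The continuous coefficients of an arbitrary one-row inequality define a lattice-free interval, usually far from maximal. We make this interval a section of a maximal lattice-free set with more coordinates. The integer points that certify maximality are placed on other lattice lines, in positions where the given integer variables can gain almost nothing from them. Maximality then puts no constraint on the integer coefficients.

These are results on expressive power, and they do not give a separation algorithm. The polygons depend on the instance, and have an integer point close to a vertex. The second row has an integer right-hand side, as in the degenerate tableaux of [6]. The extreme liftings are obtained by a compactness argument.

Section 2 collects preliminaries, and Section 3 gives the extension principle. Section 4 treats triangles and quadrilaterals. Section 5 compares their liftings with trivial fill-in functions, and Section 6 treats more rows. An example is given in Section 7, and concluding remarks in Section 8.

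## 2 Preliminaries

We first recall the group problem and its continuous version, and then describe the set of minimal liftings.

### 2.1 Mixed integer infinite-group problem

Let $I^m=\mathbb R^m/\mathbb Z^m$. We use the same symbol for a vector and its class.

**Definition 1** Let $U\subseteq I^m$ and $f\in\mathbb R^m\setminus\mathbb Z^m$. The set $MI(U,f)$ consists of the finitely supported functions $x:U\to\mathbb Z_+$ and $y:\mathbb R^m\to\mathbb R_+$ with
$$f+\sum_{u\in U}u\,x(u)+\sum_{w\in\mathbb R^m}w\,y(w)\in\mathbb Z^m .$$
A pair $\phi:U\to\mathbb R_+$, $\pi:\mathbb R^m\to\mathbb R_+$, with $\phi(0)=0$ if $0\in U$, is *valid* if $\sum\phi(u)x(u)+\sum\pi(w)y(w)\ge1$ on $MI(U,f)$. It is *minimal* if no other valid pair is pointwise below it. It is *extreme* if it is not the average of two distinct valid pairs.

We use three standard facts. Every valid pair is dominated by a minimal one, by Zorn's lemma. Extreme pairs are minimal. If a minimal pair is the average of two valid pairs, then both are minimal.

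**Theorem 2 (Johnson [22])** *If $(\phi,\pi)$ is minimal for $MI(I^m,f)$, then $\phi$ is subadditive, $\phi(u)+\phi(-f-u)=1$ for all $u$, and $\pi(w)=\lim_{h\to0^+}\phi(hw)/h$ for all $w$.*

### 2.2 Maximal lattice-free sets

A closed convex set $B\subseteq\mathbb R^m$ with nonempty interior is *lattice-free* if its interior contains no integer point. For $f\in\operatorname{int}B$, the *gauge* of $B$ is
$$\psi(w)=\inf\{\lambda>0: f+w/\lambda\in B\}.$$
It is nonnegative and sublinear, and $\psi(p-f)\ge1$ for $p\notin\operatorname{int}B$. If $B=\{p:a_i\cdot(p-f)\le1\ \forall i\}$ is a polytope, then $\psi(w)=\max_i a_i\cdot w$.

**Theorem 3 ([24, 12, 8])** *A lattice-free polyhedron is maximal if and only if each facet has an integer point in its relative interior. The minimal valid functions for $MI(\emptyset,f)$ are the gauges of the maximal lattice-free sets with $f$ in their interior.*

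In the plane, the maximal lattice-free sets are splits, quadrilaterals, and triangles of three types [17]. A triangle has *type 2* if some side has several integer points in its relative interior. Otherwise it has *type 1* if its vertices are integral, and *type 3* if they are not.

The following criterion is essentially that of Cornuéjols and Margot [15].

**Lemma 4** *Let $B$ be a maximal lattice-free polytope with vertices $v^1,\dots,v^s$ and $f\in\operatorname{int}B$. Suppose that $\mathbb R^s$ is spanned by vectors $y\ge0$ with $\sum_jy_j=1$ and $\sum_jy_jv^j$ integral. Then the gauge $\psi$ is extreme for $MI(\emptyset,f)$. In particular, this holds if $B$ is a simplex whose integer points affinely span the space.*

**Proof.** Let $\psi=\frac12(\psi_1+\psi_2)$ with $\psi_1,\psi_2$ valid. They are minimal, hence sublinear. Put $d^j=v^j-f$.

For each $y$ as in the statement, $\sum_jy_j\psi_i(d^j)\ge1$ for $i=1,2$. The average of these two sums is $1$, so both equal $1$. The spanning condition now gives $\psi_i(d^j)=1$ for all $j$.

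On the cone generated by the $d^j$ of one facet, $\psi$ is linear, so sublinearity gives $\psi_i\le\psi$ there. These cones cover the space. Hence $\psi_1=\psi_2=\psi$. □

### 2.3 Minimal and extreme liftings

Let $\psi$ be the gauge of a maximal lattice-free set in $\mathbb R^k$. A *lifting* of $\psi$ is a function $\Phi$ on $I^k$ such that $(\Phi,\psi)$ is valid. Let $\mathcal L(\psi)$ be the set of pointwise minimal liftings. A lifting is *extreme* if the pair $(\Phi,\psi)$ is extreme for $MI(I^k,f)$. The *trivial fill-in function* is $\psi^0(u)=\inf_{z\in\mathbb Z^k}\psi(u+z)$.

**Lemma 5** *Every lifting is dominated by an element of $\mathcal L(\psi)$. The set $\mathcal L(\psi)$ is convex, and compact under pointwise convergence. If $\psi$ is extreme for $MI(\emptyset,f)$, then every nonempty closed face of $\mathcal L(\psi)$ contains an extreme lifting.*

**Proof.** A valid pair $(\Phi,\psi)$ is dominated by a minimal pair, whose second function must be $\psi$ by Theorem 3. This proves the first claim. It also shows that $\Phi\in\mathcal L(\psi)$ exactly when $(\Phi,\psi)$ is minimal.

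By Theorem 2, such a $\Phi\ge0$ satisfies
$$\Phi(0)=0,\quad \Phi\text{ subadditive},\quad \Phi(u)+\Phi(-f-u)=1,\quad \Phi(w)\le\psi(w). \tag{1}$$
The last condition follows from $\Phi(w)\le n\Phi(w/n)$ as $n\to\infty$. Conversely, (1) implies validity. It also implies minimality, because every lifting $\Phi'$ has $\Phi'(u)+\Phi'(-f-u)\ge1$. So $\mathcal L(\psi)$ is a closed convex subset of $[0,1]^{I^k}$.

By the Krein–Milman theorem, a nonempty closed face contains an extreme point $\Phi$ of $\mathcal L(\psi)$. Suppose that $(\Phi,\psi)$ is the average of valid pairs $(\Phi_i,\psi_i)$. These pairs are minimal, and $\psi_i=\psi$ since $\psi$ is extreme. Thus $\Phi_i\in\mathcal L(\ps)$, and so $\Phi_i=\Phi$. □

In particular, if $\psi$ is extreme, then any finite sum $\sum_j\Phi(u_j)\bar x_j$ attains its minimum over $\mathcal L(\psi)$ at an extreme lifting.

## 3 Extending an inequality to additional rows

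In this section we give conditions under which a valid pair in $m$ rows is the restriction of a lifted inequality in $m+d$ rows.

**Definition 6** A valid pair $(\phi,\pi)$ for $MI(U,f)$ is *$\eta$-regular*, where $\eta>0$, if every $u\in U$ satisfies $\phi(u)\ge\eta$ or has a representative $\hat u\in\mathbb R^m$ with $\phi(u)\ge\pi(\hat u)$.

**Proposition 7 (Extension)** *Let $(\phi,\pi)$ be valid for $MI(U,f)$ and $\eta$-regular. Let $B\subseteq\mathbb R^m\times\mathbb R^d$ be maximal lattice-free, with $\bar f=(f,0)$ in its interior and with gauge $\psi$. Suppose that:*

1. *$\psi(w,0)=\pi(w)$ for all $w\in\mathbb R^m$;*
2. *$\psi(p-\bar f)\ge1-\eta$ for every $p=(p',t)$ such that $t\in\mathbb Z^d\setminus\{0\}$ and $p'+\sum_u u\,x(u)\in\mathbb Z^m$ for some finitely supported $x:U\to\mathbb Z_+$ with $\sum_u\phi(u)x(u)<1$.*

*Then some $\Phi\in\mathcal L(\psi)$ satisfies $\Phi(u,0)\le\phi(u)$ for all $u\in U$.*

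**Proof.** Set $\Phi_0(u,0)=\phi(u)$ for $u\in U$, set $\Phi_0(0)=0$, and set $\Phi_0=1$ elsewhere. By Lemma 5 it suffices to prove that $(\Phi_0,\psi)$ is valid.

Consider a solution $(x,y)$. We may assume that $x$ is supported on $U\times\{0\}$ and that $\gamma=\sum_u\phi(u)x(u)$ is less than $1$. Let $\bar w=\sum_w w\,y(w)$. By sublinearity, it suffices to prove that $\gamma+\psi(\bar w)\ge1$. Write $\bar f+\bar w=(p',t)$. Then $t\in\mathbb Z^d$ and $p'+\sum_u u\,x(u)\in\mathbb Z^m$. There are three cases.

- $t=0$. Then $\psi(\bar w)=\pi(p'-f)$, and the claim follows from the validity of $(\phi,\pi)$.
- $t\ne0$, and some $u$ with $x(u)>0$ has $\phi(u)\ge\eta$. Then $\gamma\ge\eta$ and $\psi(\bar w)\ge1-\eta$.
- $t\ne0$, and every $u$ with $x(u)>0$ has $\phi(u)\ge\pi(\hat u)=\psi(\hat u,0)$. Then
$$\gamma+\psi(\bar w)\ge\psi\Big(\bar w+\sum_ux(u)(\hat u,0)\Big)\ge1,$$
because the last argument lies in $\mathbb Z^{m+d}-\bar f$. □

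Let $\mathcal V(U,\pi)$ be the convex set of functions $\phi'$ on $U$ for which $(\phi',\pi)$ is valid. Its extreme points are minimal elements. If the pair $(\phi,\pi)$ is minimal or extreme, then $\phi$ is a minimal element or an extreme point of $\mathcal V(U,\pi)$, respectively.

**Proposition 8** *In Proposition 7, if $\phi$ is a minimal element of $\mathcal V(U,\pi)$, then $\Phi(u,0)=\phi(u)$ on $U$. If $\phi$ is an extreme point of $\mathcal V(U,\pi)$ and $\psi$ is extreme, then $\Phi$ can be chosen to be an extreme lifting.*

**Proof.** By condition 1, the restriction of any lifting to $U\times\{0\}$ belongs to $\mathcal V(U,\pi)$. This gives the first claim. If $\phi$ is an extreme point, then the elements of $\mathcal L(\psi)$ restricting to $\phi$ form a nonempty closed face, and Lemma 5 applies. □

If $U$ is finite, a valid pair that is positive on $U\setminus\{0\}$ is regular. The next lemma covers the usual functions on $I^m$. Here *piecewise linear* means affine on the cells of a locally finite polyhedral subdivision of $\mathbb R^m$.

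**Lemma 9** *Let $(\phi,\pi)$ be minimal for $MI(I^m,f)$, with $\phi$ continuous, piecewise linear, and zero only at $0$. Then $(\phi,\pi)$ is $\eta$-regular for all small $\eta>0$, and $\pi$ is the gauge of a lattice-free polytope. The facets of this polytope correspond to the distinct gradients of $\phi$ around the origin.*

**Proof.** The function $\phi$ is positively homogeneous near $0$, so by Theorem 2 it equals $\pi$ on an open neighborhood of $0$. Outside that neighborhood in $I^m$, it has a positive minimum. This gives regularity.

It also follows that $\pi$ is sublinear, piecewise linear, and positive away from $0$. Hence $\{p:\pi(p-f)\le1\}$ is a polytope with the stated facets. It is lattice-free because $\pi$ is valid. □

## 4 Universal lifting functions in two rows

We now construct polygons that satisfy the hypotheses of Proposition 7, one family for each of the two classes.

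### 4.1 $B$ is a triangle of type 3

For $0<b<1$ and $0<\theta\le1/3$, let
$$T(b,\theta)=\{p\in\mathbb R^2:\ p_1+p_2\ge0,\quad p_1\le b+(1-b)p_2,\quad p_2\le1+\theta p_1\}.$$

**Lemma 10** *The set $T(b,\theta)$ is a type 3 triangle that meets the line $p_2=0$ in $[0,b]\times\{0\}$. For $f=(f_0,0)$ with $0<f_0<b$, its gauge $\psi$ is extreme, and $\psi(p-f)\ge1-\theta$ whenever $p_2\in\mathbb Z\setminus\{0\}$.*

**Proof.** The first two inequalities give $p_2\ge-b/(2-b)>-1$. If $p_2\ge1$, the second gives $p_1\le p_2$, and then the third gives $p_2\le1/(1-\theta)<2$. So the set is bounded. Among the lines $p_2\in\mathbb Z$, it meets only $p_2=0$, where $0\le p_1\le b$, and $p_2=1$, where $0\le p_1\le1$.

Its integer points are therefore $(0,0)$, $(1,1)$ and $(0,1)$. They are tight for exactly the first, second and third inequality, respectively. The lowest vertex is not integral. Thus the set is a type 3 triangle, and $\psi$ is extreme by Lemma 4.

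The last claim only has to be checked at points of the triangle, that is, for $p_2=1$ and $0\le p_1\le1$. There the third inequality gives
$$\psi(p-f)\ge\frac{1-\theta(p_1-f_0)}{1+\theta f_0}\ge1-\theta .\qquad\square$$

For $0<f_0<1$, the continuous coefficients of the GMIC are $\pi(-1)=1/f_0$ and $\pi(1)=1/(1-f_0)$.

**Theorem 11** *Let $(\phi,\pi)$ be minimal for $MI(I^1,f_0)$, with $\phi$ continuous, piecewise linear, and zero only at $0$. Suppose that exactly one of $\pi(-1)$, $\pi(1)$ equals the GMIC coefficient. Then there are a type 3 triangle with gauge $\psi$ at $(f_0,0)$, and $\Phi\in\mathcal L(\psi)$, such that $\psi(w,0)=\pi(w)$ and $\Phi(u,0)=\phi(u)$. If $(\phi,\pi)$ is extreme, then $\Phi$ can be chosen extreme.*

**Proof.** After the reflection $p_1\mapsto1-p_1$ if necessary, $\pi$ is the gauge of an interval $[0,b]$ with $f_0<b<1$. By Lemma 9, the pair is $\eta$-regular for some $\eta\le1/3$. Apply Lemma 10 and Propositions 7 and 8 to $T(b,\eta)$. □

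For a finite group of prime order, the condition on the continuous coefficients costs nothing. Let $N$ be an odd prime and $G=\{0,\frac1N,\dots,\frac{N-1}N\}\subseteq I^1$. A function $V:G\to\mathbb R_+$ with $V(0)=0$ is valid for *Gomory's master problem* if $\sum V(u)x(u)\ge1$ for all $x:G\to\mathbb Z_+$ with
$$\tfrac1N+\sum_{u\in G}u\,x(u)\in\mathbb Z. \tag{2}$$
The extreme valid functions are the nontrivial facets of the master polyhedron [19]. Any nonzero right-hand side can be brought to the form (2) by multiplying the row by an integer.

**Theorem 12** *Let $N$ be an odd prime, and let $\psi$ be the gauge of $T(2/N,1/N)$ at $f=(1/N,0)$.*

1. *The restrictions to $G\times\{0\}$ of the functions in $\mathcal L(\psi)$ are exactly the minimal valid functions for (2).*
2. *Every nontrivial facet of the master polyhedron is the restriction of an extreme lifting of $\psi$.*

**Proof.** Here $\pi(w):=\psi(w,0)=N|w|$. In a solution of $MI(G,1/N)$, the sum $\sum w\,y(w)$ is a multiple of $1/N$. If it is nonzero, the continuous variables contribute at least $1$. Hence $\mathcal V(G,\pi)$ is exactly the set of valid functions for (2).

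For each $u\ne0$, some multiple $ju$ with $1\le j<N$ solves (2). So every valid $V$ has $V(u)\ge1/N$, and $(V,\pi)$ is $(1/N)$-regular. By Lemma 10 and Propositions 7 and 8, every minimal $V$ is the restriction of a minimal lifting, and every facet is the restriction of an extreme lifting.

Conversely, the restriction $V$ of a minimal lifting is valid, and satisfies $V(u)+V(-\frac1N-u)=1$ by (1). Every valid function satisfies this relation with "$\ge$". So $V$ is minimal. □

### 4.2 $B$ is a quadrilateral

For $0<b\le1/2$ and $0<\theta\le1/3$, let
$$Q(b,\theta)=\{p:\ p_1+p_2\ge0,\quad p_1\le b+(1-b)p_2,\quad p_1\le1+\theta(2-p_2),\quad p_2\le1+2p_1\}.$$
The line $p_2=1$ passes deep inside this set. We can therefore bound the gauge only near the integer points, but this will be enough.

**Lemma 13** *The set $Q(b,\theta)$ is a maximal lattice-free quadrilateral that meets the line $p_2=0$ in $[0,b]\times\{0\}$. For $f=(f_0,0)$ with $0<f_0<b$, its gauge $\psi$ is extreme. Moreover $\psi(p-f)\ge1-4\theta$ whenever $p_2\in\mathbb Z\setminus\{0\}$ and $p_1$ is within distance $\theta$ of an integer.*

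**Proof.** The first two inequalities give $p_2>-1$, and the last two give $p_2<3$. The sections at $p_2=0,1,2$ are $[0,b]$, $[0,1]$ and $[\frac12,1]$. So the integer points are $(0,0)$, $(1,1)$, $(1,2)$ and $(0,1)$. They are tight for exactly the first, second, third and fourth inequality, respectively. Hence the set is a maximal lattice-free quadrilateral.

In cyclic order, the second coordinates of the vertices are
$$-\frac b{2-b},\qquad1+\frac\theta{1-b+\theta},\qquad2+\frac1{1+2\theta},\qquad\frac13 .$$
The integer points on the consecutive sides have second coordinates $1,2,1,0$. Write the $i$th of them as $(1-\delta_i)v^i+\delta_iv^{i+1}$. Then
$$\prod_{i=1}^4\frac{\delta_i}{1-\delta_i}=\frac{2(1-b+\theta)}{(2-b)\theta}\cdot\frac{(1-b)(1+2\theta)}{1-b+\theta}\cdot\frac{3(1+\theta)}{1+2\theta}\cdot\frac{2-b}{3b}=\frac{2(1-b)(1+\theta)}{b\theta}>1.$$
The four coefficient vectors have determinant $\prod(1-\delta_i)-\prod\delta_i\ne0$. So $\psi$ is extreme by Lemma 4.

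For the last claim we may assume $p_2\in\{1,2\}$. Either $p_1\ge1-\theta$ or $p_1\le\theta$. In the first case, the third inequality gives
$$\psi(p-f)\ge\frac{p_1+\theta p_2-f_0}{1+2\theta-f_0}\ge1-\frac{2\theta}{1+2\theta-f_0}\ge1-4\theta.$$
In the second case, the fourth inequality gives
$$\psi(p-f)\ge\frac{p_2-2p_1+2f_0}{1+2f_0}\ge1-2\theta.\qquad\square$$

### 4.3 Integer programs

We now consolidate the two constructions.

**Theorem 14** *Let $a_1,\dots,a_n$ be nonzero integers, let $0<\eta\le1$, and let $N\ge8\max_j|a_j|/\eta^2$ be an integer. Put*
$$f=(1/N,0),\qquad u_j=(-a_j/N,0).$$
*Let $\psi$ be the gauge of either $T(2/N,\eta/4)$ or $Q(2/N,\eta/4)$. For $c\in\mathbb R^n$ with all $c_j\ge\eta$, the following are equivalent:*

1. *The inequality $c\cdot x\ge1$ is valid for $\{x\in\mathbb Z^n_+:a\cdot x=1\}$.*
2. *Some $\Phi\in\mathcal L(\psi)$ has $\Phi(u_j)\le c_j$ for all $j$.*

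**Proof.** If $a\cdot x=1$, then $f+\sum u_jx_j=0$. So statement 2 implies statement 1.

Assume statement 1. Let $U=\{-a_j/N:1\le j\le n\}\subseteq I^1\setminus\{0\}$. Let $\phi(u)$ be the least $c_j$ with $-a_j/N=u$, and let $\pi(w)=N|w|=\psi(w,0)$. A function $U\to\mathbb Z_+$ of $\phi$-cost less than $1$ corresponds to a vector $x\in\mathbb Z^n_+$ with $c\cdot x<1$. For such a vector, $\sum x_j<1/\eta$, and hence
$$|a\cdot x|/N\le\eta/8. \tag{3}$$

We check that $(\phi,\pi)$ is valid for $MI(U,1/N)$. In a violating solution, the sum $\sum w\,y(w)$ is a multiple of $1/N$ whose $\pi$-value is less than $1$, so it is zero. Then $a\cdot x\equiv1\pmod N$, and (3) forces $a\cdot x=1$. This contradicts statement 1.

The pair is $\eta$-regular. By (3), condition 2 of Proposition 7 concerns only points whose first coordinate is within $\eta/8$ of an integer. It holds by Lemma 10 or Lemma 13. Proposition 7 now gives statement 2. □

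To pass to general programs we aggregate equations in the classical way (Bradley [13]). We use the following fact:
$$\text{if } z_i\in\mathbb Z,\ |z_i|<R \text{ and } \textstyle\sum_iz_iR^i=0 \text{ for an integer } R\ge2, \text{ then all } z_i=0. \tag{4}$$
By adding a variable fixed to one and a slack variable, any bounded pure integer program in equation form can be written as
$$X=\{x\in\mathbb Z^n_+:Mx=h\}, \tag{5}$$
where $M$ and $h$ are integral and the equations include $x_1=1$ and $\sum_jx_j=\sigma$ for some integer $\sigma\ge1$.

**Corollary 15** *Let $X$ be as in (5), and choose one of the two classes, type 3 triangles or quadrilaterals. There are a linear combination $a\cdot x=1$ of the equations, an integer $N$, and one polygon of the chosen class with gauge $\psi$ at $(1/N,0)$, such that*
$$\operatorname{conv}X=\Big\{x\in\mathbb R^n_+:\ Mx=h,\ \ \sum_j\Phi(-a_j/N,0)\,x_j\ge1\text{ for all extreme liftings }\Phi\text{ of }\psi\Big\}.$$
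*The vector $a$, the number $N$ and the polygon can be computed in polynomial time.*

**Proof.** Let $M'=M-he_1^{\mathsf T}$, with rows $M'_1,M'_2,\dots$. The system $Mx=h$ is equivalent to $x_1=1$, $M'x=0$. Put
$$R=1+2\sigma\max\{1,\max_{i,j}|M'_{ij}|\},\qquad a=e_1+\sum_{i\ge1}R^iM'_i .$$
Then $a\cdot x=1$ is a combination of the equations. By (4), all $a_j$ are nonzero, and
$$x\in\mathbb Z^n_+,\quad a\cdot x=1,\quad\textstyle\sum_jx_j<2\sigma\quad\Longrightarrow\quad x\in X. \tag{6}$$
Take $\eta=1/(2\sigma)$, the least admissible $N$, and the polygon of Theorem 14. All the lifted cuts are valid for $X$.

Conversely, let $\bar x\ge0$ satisfy $M\bar x=h$ and violate an inequality $\alpha\cdot x\ge\beta$ that is valid for $X$. For large $\lambda$, the numbers $c_j=(\alpha_j+\lambda)/(\beta+\lambda\sigma)$ are at least $\eta$. On the hyperplane $\sum x_j=\sigma$, the inequality $c\cdot x\ge1$ is equivalent to $\alpha\cdot x\ge\beta$. It also holds at every $x\ge0$ with $\sum x_j\ge2\sigma$. By (6), it is valid for all nonnegative integer solutions of $a\cdot x=1$.

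Theorem 14 gives a minimal lifting whose cut is violated by $\bar x$. By the remark after Lemma 5, some extreme lifting has the same property. □

With one row in place of two, the same procedure yields only split cuts. The next corollary shows that the division of the planar sets in [17] is also a division by complexity.

**Corollary 16** *Consider the following problem. Given a rational maximal lattice-free set $B\subseteq\mathbb R^2$, a rational point $f\in\operatorname{int}B$, and rational columns $u_j$ and numbers $c_j$, decide whether the gauge has a lifting with $\Phi(u_j)\le c_j$ for all $j$. This problem is polynomially solvable for splits and triangles of types 1 and 2. It is coNP-hard for type 3 triangles, and coNP-hard for quadrilaterals.*

**Proof.** In the first three cases the minimal lifting is $\psi^0$ [17], which can be evaluated in polynomial time [2, Proposition 1.1].

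Deciding whether a set (5) is empty is coNP-hard, since subset sum can be written in this form. By (6), $X$ is empty if and only if $\sum_j\eta x_j\ge1$ is valid for $\{x\in\mathbb Z^n_+:a\cdot x=1\}$, where $\eta=1/(2\sigma)$. Now apply Theorem 14. □

## 5 Trivial fill-in functions do not approximate lifted cuts

We next compare one lifted cut with the trivial fill-in functions of all lattice-free sets, in many more than two rows.

Consider a two-row set with constant $f$, integer columns $u_j$ and continuous columns $w_l$. Choose $A\in\mathbb Z^{k\times2}$ and a lattice-free set in $\mathbb R^k$ with $Af$ in its interior and gauge $\rho$. We call
$$\sum_j\rho^0(Au_j)x_j+\sum_l\rho(Aw_l)y_l\ge1 \tag{7}$$
a *trivially lifted $k$-row cut*. This family contains the GMIC of every integer combination of the rows, and every cut from a $k$-dimensional set with a unique minimal lifting. Taking $k>2$ is useful because each column may receive its own integer shift in the additional coordinates, as in [14].

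Fix a power of two $q\ge2$ and put $\ell=6q$. Let $\mathcal S$ be the family of $(2q-1)$-element subsets of $\{1,\dots,\ell\}$. For $v\in\mathcal S$ let
$$\mathcal N(v)=\{v'\in\mathcal S:|v\cap v'|=q-1\}.$$
The first lemma combines the inclusion matrices of Frankl and Wilson [18] with the rank argument of Haemers [21].

**Lemma 17** *Let $k<2^q$, and let $z_v\in\mathbb Z^k$ for $v\in\mathcal S$. There are $v\in\mathcal S$ and $J\subseteq\mathcal N(v)$ with $z_v+\sum_{v'\in J}z_{v'}\in2\mathbb Z^k$.*

**Proof.** Suppose not, and work over $\mathbb F_2$. For each $v$ there is then a vector $\alpha_v$ with $\alpha_v\cdot z_v=1$ and $\alpha_v\cdot z_{v'}=0$ for all $v'\in\mathcal N(v)$. The matrix $(\alpha_v\cdot z_{v'})$ has rank at most $k$.

The matrix with entries $\binom{|v\cap v'|}{q-1}$ counts common $(q-1)$-subsets, so it has rank at most $\binom\ell{q-1}$. By Lucas' theorem, an entry is odd exactly when $|v\cap v'|\equiv q-1\pmod q$, that is, when $v'=v$ or $v'\in\mathcal N(v)$.

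The entrywise product of the two matrices is therefore the identity. Rank is submultiplicative under entrywise products, so
$$k\ge\binom\ell{2q-1}\Big/\binom\ell{q-1}=\prod_{i=q}^{2q-1}\frac{\ell-i+1}i\ge2^q,$$
a contradiction. □

Next we embed $\mathcal S$ so that each set $\mathcal N(v)\cup\{v\}$ spans a face of a cone. The use of quadratic coordinates follows Kahn and Kalai [23].

Number the members of $\mathcal S$ by distinct integers $\iota(v)\in[1,2^\ell]$, and identify $v$ with its incidence vector. Let $D=3\ell^2$, and let $g(v)\in\mathbb Z^D$ have the coordinates
$$v_i\,v_{i'}\,\iota(v)^e,\qquad1\le i,i'\le\ell,\quad e\in\{0,1,2\}.$$
Let $H$ be the set of vectors $g(v)+\sum_{v'\in J}g(v')$ with $v\in\mathcal S$ and $J\subseteq\mathcal N(v)$. The entries of $g(v)$ lie in $[0,4^\ell]$, and those of the vectors in $H$ lie in $[0,8^\ell]$.

**Lemma 18** *No $h\in H$ equals $2\sum_vx_vg(v)$ with $x\in\mathbb Z_+^{\mathcal S}$.*

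**Proof.** Let $h=g(v_0)+\sum_{v'\in J}g(v')$ with $J\subseteq\mathcal N(v_0)$. All members of $\mathcal S$ have the same size, so $|v\cap v_0|-q+1$ is a linear form in $v$ on $\mathcal S$. Hence there are linear functionals $L_0,L_1$ on $\mathbb R^D$ with
$$L_0(g(v))=(|v\cap v_0|-q+1)^2,\qquad L_1(g(v))=L_0(g(v))\,(\iota(v)-\iota(v_0))^2 .$$
The values $L_1(g(v))$ are nonnegative, and vanish exactly on $\mathcal N(v_0)\cup\{v_0\}$. Since $L_1(h)=0$, a representation of $h$ must be supported on this set. Applying $L_0$ gives $q^2=2x_{v_0}q^2$, which is impossible for an integer $x_{v_0}$. □

**Theorem 19** *There is an absolute constant $C$ with the following property. Let $q\ge2$ be a power of two, and choose one of the two classes, type 3 triangles or quadrilaterals. There are an integer $N\le\exp(Cq^3)$, a two-row set with $f$ and all integer columns in $\frac1N\mathbb Z^2$, and a polygon of the chosen class, such that the point with all $x_j=1$ and $y=0$*

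1. *satisfies every trivially lifted $k$-row cut with $k<2^q$, and*
2. *has $\sum_j\Phi(u_j)x_j\le2^{1-6q}$ for some extreme lifting $\Phi$ of the gauge of the polygon.*

**Proof.** Put $R=4\cdot16^\ell$, $R_0=2^\ell|H|+1$, and $\omega(z)=\sum_{i=1}^DR^{i-1}z_i$. Introduce one variable for each $v\in\mathcal S$ and one for each $h\in H$, with
$$a_v=2R_0\,\omega(g(v)),\quad c_v=4^{-\ell},\qquad a_h=1-R_0\,\omega(h),\quad c_h=2^{-\ell}/|H|.$$
All $a_j$ are nonzero, and $\sum_jc_j\le2^{1-\ell}$.

*Step 1: $c\cdot x\ge1$ for every nonnegative integer solution of $a\cdot x=1$.* Suppose that $c\cdot x<1$. Then $\sum_vx_v<4^\ell$ and $\sum_hx_h<R_0$. Reducing the equation modulo $R_0$ gives $\sum_hx_h=1$. If $x_h=1$, the equation becomes
$$\omega\Big(2\sum_vx_vg(v)-h\Big)=0.$$
The entries of the argument have absolute value at most $2\cdot16^\ell<R$. By (4) they all vanish, contradicting Lemma 18.

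*Step 2: the lifted cut.* Apply Theorem 14 with $\eta=\min_jc_j$ and the least admissible $N$. Since $|H|\le(8^\ell+1)^D$, both $\max|a_j|$ and $1/\eta$ are at most $\exp(O(\ell^3))$. So is $N$. We obtain a minimal lifting with $\sum_j\Phi(u_j)\le2^{1-\ell}$. By the remark after Lemma 5, some extreme lifting satisfies the same bound.

*Step 3: the trivially lifted cuts.* Regard $u_j=(-a_j/N,0)$ as a real vector. Let $A$ and $\rho$ be as in (7), with $k<2^q$, and choose arbitrary shifts $z_j\in\mathbb Z^k$. Take $v$ and $J$ from Lemma 17, and let $h=g(v)+\sum_{v'\in J}g(v')$. Define $\xi_j=\frac12$ for $j\in J\cup\{v\}$, $\xi_h=1$, and $\xi_j=0$ otherwise.

Then $a\cdot\xi=1$, so $f+\sum_j\xi_ju_j=0$. Consequently
$$Af+\sum_j\xi_j(Au_j+z_j)=\sum_j\xi_jz_j\in\mathbb Z^k .$$
Since $\rho$ is the gauge of a lattice-free set,
$$1\le\sum_j\xi_j\,\rho(Au_j+z_j)\le\sum_j\rho(Au_j+z_j).$$
Taking the infimum over the shifts gives $\sum_j\rho^0(Au_j)\ge1$. □

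Both the number of rows and the gap in Theorem 19 are $\exp(\Omega(\log^{1/3}N))$. For comparison, Paat, Schlöter and Weismantel [25] show that $O(\sqrt N)$ integrality constraints suffice to describe a corner polyhedron of determinant $N$.

The gap does not depend on the integer columns having second coordinate zero. Include the vectors from $f$ to the vertices of the polygon as continuous columns, and replace each $u_j$ by $u_j+\epsilon_j$. In Step 3, the error $\sum\xi_j\epsilon_j$ is cancelled by continuous variables of value at most $\delta=\sum_j\psi(-\epsilon_j)$. So the point with all $x_j=1$ and all $y_l=\delta$ satisfies the cuts (7). At this point the lifted cut has left-hand side at most $2^{1-6q}+\sum_j\psi(\epsilon_j)+4\delta$. This is below $2^{2-6q}$ for all small perturbations.

## 6 Lifting functions in more than two rows

In this section we remove the condition on the continuous coefficients in Theorem 11, and allow any number of rows.

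**Proposition 20** *Let $K\subseteq\mathbb R^m$ be a lattice-free polytope with $F$ facets, let $f\in\operatorname{int}K$, and let $0<\theta\le1/3$. Put $d=F+1-m$. There is a maximal lattice-free simplex $B\subseteq\mathbb R^m\times\mathbb R^d$, with $\bar f=(f,0)$ in its interior, such that:*

1. *$B\cap(\mathbb R^m\times\{0\})=K\times\{0\}$;*
2. *its gauge $\psi$ is extreme;*
3. *$\psi(p-\bar f)\ge1-\theta$ for all $p\in\mathbb R^m\times(\mathbb Z^d\setminus\{0\})$.*

**Proof.** *Step 1: $K$ is a section of a thin simplex.* Write $K=\{p:a_i\cdot(p-f)\le1,\ 1\le i\le F\}$, and put $n=F-1$. Since $K$ is bounded, there are $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_ia_i=0$. The map $w\mapsto(a_i\cdot w)_i$ embeds $\mathbb R^m$ in the hyperplane $\lambda^\perp\subseteq\mathbb R^F$. Extend it to an isomorphism
$$\mathbb R^m\times\mathbb R^{n-m}\to\lambda^\perp,\qquad(w,w')\mapsto(a_i\cdot w+a_i'\cdot w')_i .$$
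With $g_i=(a_i,a_i')$ and $\beta_i=1+a_i\cdot f$, the set $K_0=\{p\in\mathbb R^n:g_i\cdot p\le\beta_i\ \forall i\}$ is a simplex whose section by $\mathbb R^m\times\{0\}$ is $K$.

Multiply all $a_i'$ by a large common factor, so that the last $n-m$ coordinates have absolute value less than $1$ on $K_0$. Then $K_0$ is lattice-free.

*Step 2: a maximal simplex with the same normals.* We increase the right-hand sides one at a time. At stage $i$, the points that strictly satisfy the other $n$ current inequalities form an open simplicial cone, which contains integer points. The function $g_i$ has bounded sublevel sets on this cone, so it attains its minimum over these integer points at some $z_i$. Replace $\beta_i$ by $\beta_i'=g_i\cdot z_i\ge\beta_i$. The simplex remains lattice-free.

At the end we have a lattice-free simplex $K_1=\{p:g_i\cdot p\le\beta_i'\ \forall i\}$, and $z_i$ is tight for only its $i$th inequality.

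*Step 3: two more coordinates.* Put $\kappa=\sum\lambda_i\beta_i'\ge1$. Choose $\mu\ge\kappa$ so large that $0,e_1,\dots,e_n$ strictly satisfy $g_i\cdot p\le\beta_i+\mu$ for all $i$. Let $B$ consist of the points $(p,s,t)\in\mathbb R^{n+2}$ with
$$g_i\cdot p\le(1-t)\beta_i+t\beta_i'+\mu s\quad(1\le i\le F),\qquad t\ge s-1,\qquad t\le1+\theta(1-s).$$
Its sections at $(s,t)=(0,0)$ and $(0,1)$ are $K_0$ and $K_1$. This gives claim 1, and $\bar f$ satisfies all the inequalities strictly. Combining the first $F$ inequalities with weights $\lambda_i$ gives
$$1+(\kappa-1)t+\mu s\ge0, \tag{8}$$
with strict inequality in the interior of $B$.

The set $B$ is bounded. Indeed, a recession direction satisfies $s\le t\le-\theta s$, so $s\le0$. It also satisfies $0\le(\kappa-1)t+\mu s\le(\mu-\theta(\kappa-1))s$. Hence $s=t=0$, and then $p=0$.

Consider an interior point of $B$ with $s,t\in\mathbb Z$.

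- If $t\ge2$, then $s<4-3t$. The left side of (8) is then at most $\mu(t+s)<0$, which is impossible.
- If $t\le1$ and $s\le-1$, the left side of (8) is at most $\kappa-\mu\le0$, which is impossible.
- If $s\ge1$, then $0<t<1$, which is impossible.

So $s=0$ and $t\in\{0,1\}$. As $K_0$ and $K_1$ are lattice-free, so is $B$.

The integer points $(z_i,0,1)$, $(0,1,0)$ and $(0,1,1)$ lie in $B$, and each of the $F+2$ inequalities is the only tight one at one of them. Thus $B$ is a maximal lattice-free simplex in $\mathbb R^{F+1}$. Together with the points $(e_j,1,0)$, they affinely span the space. Lemma 4 gives claim 2.

Finally, a point as in claim 3 that lies in the interior of $B$ cannot have $(s,t)=(0,0)$, by Step 1. So it has $(s,t)=(0,1)$, and the last inequality shows that the gauge there is at least $1/(1+\theta)\ge1-\theta$. □

**Theorem 21** *Let $(\phi,\pi)$ be minimal for $MI(I^m,f)$, with $\phi$ continuous, piecewise linear, and zero only at $0$. Let $F$ be the number of gradients of $\phi$ around the origin. There are a maximal lattice-free simplex in $\mathbb R^{F+1}$, with extreme gauge $\psi$ at $(f,0)$, and $\Phi\in\mathcal L(\psi)$, such that*
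$$\psi(w,0)=\pi(w),\qquad\Phi(u,0)=\phi(u).$$
*If $(\phi,\pi)$ is extreme, then $\Phi$ can be chosen extreme. For $m=1$, the simplex is a tetrahedron.*

**Proof.** By Lemma 9, the pair is $\eta$-regular for some $\eta\le1/3$, and $\pi$ is the gauge of a lattice-free polytope with $F$ facets. Apply Proposition 20 with $\theta=\eta$, and then Propositions 7 and 8. For $m=1$ we have $F=2$. □

A simplex with a section that has $F$ facets must have dimension at least $F-1$. So among simplices, the number of rows in Theorem 21 is within two of the best possible. It does not depend on the behavior of $\phi$ away from the origin.

## 7 Example of a group facet as a lifted triangle cut

We illustrate Theorem 12 with $N=7$.

**Example 22** The triangle $T(2/7,1/7)$ has vertices
$$v^1=\left(\tfrac16,-\tfrac16\right),\qquad v^2=\left(\tfrac{49}{44},\tfrac{51}{44}\right),\qquad v^3=\left(-\tfrac78,\tfrac78\right).$$
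Its gauge at $f=(1/7,0)$ is
$$\psi(w)=\max\left\{-7w_1-7w_2,\ \ 7w_1-5w_2,\ \ \tfrac1{50}(49w_2-7w_1)\right\}.$$
Consider the two rows
$$f+\sum_{j=1}^6\left(\tfrac j7,0\right)x_j+\sum_{i=1}^3(v^i-f)\,y_i\in\mathbb Z^2,\qquad x\in\mathbb Z^6_+,\quad y\in\mathbb R^3_+ .$$
The trivial fill-in function gives the cut
$$\tfrac1{50}(48x_1+47x_2+46x_3+45x_4+44x_5+50x_6)+y_1+y_2+y_3\ge1 .$$
The function $V$ with values $\frac18(6,5,4,3,2,8)$ at $\frac17,\dots,\frac67$ is subadditive and satisfies $V(u)+V(\frac67-u)=1$. It is a facet of the master polyhedron, since these equations together with the tight relations $2V(\frac57)=V(\frac37)$ and $2V(\frac47)=V(\frac17)$ determine it. By Theorem 12, an extreme lifting of the same gauge gives the stronger cut
$$\tfrac18(6x_1+5x_2+4x_3+3x_4+2x_5+8x_6)+y_1+y_2+y_3\ge1 .$$
Any other nontrivial facet of the master polyhedron can replace $V$, with no change in the continuous coefficients. □

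## 8 Conclusion

In one row, asking for the strongest continuous coefficients singles out the GMIC. In two rows, it determines the inequality for splits and for triangles of types 1 and 2, as Dey and Wolsey proved. We have shown that in each of the other two classes, it leaves enough freedom to express the integer hull of any bounded pure integer program. This freedom cannot be replaced, even approximately, by trivial fill-in functions in a fixed number of rows.

Three questions remain. We do not know whether two rows suffice in Theorem 21 when $m=1$. We do not know whether the extreme liftings in Theorem 12 can always be chosen piecewise linear. Finally, it is open whether the number of rows in Theorem 19 can be raised to a power of $N$.
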